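\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\eps}{\epsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Fam}{\mathcal{D}}
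\newcommand{\Pfam}{\mathcal{P}}
\newcommand{\Efam}{\mathcal{E}}
\newcommand{\Quad}{\mathcal{Q}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator*{\pr}{\mathbb{P}}
\DeclareMathOperator*{\ex}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclarePairedDelimiter{\inn}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\|}{\|}

\title{The Price of Universality in Testable Learning of Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine whether the assumptions behind the nonconvex SGD algorithm for noisy halfspaces can be tested efficiently. That algorithm reaches error $O(\opt)+\eps$ under every \emph{well-behaved} marginal, a condition on two-dimensional projections alone. Gollakota, Klivans, Stavropoulos and Vasilyan made it testable for Gaussian and then for Poincar\'e marginals. They left open whether an efficient tester-learner can accept all well-behaved marginals.

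We prove that none can, assuming the exponential time hypothesis (ETH) and the subexponential hardness of learning parities with noise. The lower bound allows arbitrary label-aware tests and arbitrary hypotheses. It excludes every nontrivial error guarantee, and it holds even if the tester need only accept low-noise data whose two-dimensional projections are all nearly Gaussian. For tester-learners that output a halfspace, ETH alone suffices and the marginals can be given exponential tails.

In contrast, we show that each individual well-behaved target, including heavy-tailed ones, has a polynomial-time tester-learner with error $O(\opt)+\eps$. So learning under the whole family is easy, and testing against any one member is easy, but testing against the whole family is hard. The main tool is a reduction that hides an arbitrary learning problem inside a nearly Gaussian marginal, from which a halfspace can recover it if a given formula is satisfiable.
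\end{abstract}

\section{Introduction}

Efficient algorithms for learning halfspaces with adversarial label noise need assumptions on the distribution of the examples, and over time those assumptions have become quite mild. Diakonikolas, Kontonis, Tzamos and Zarifis \cite{DKTZ20} showed that nonconvex SGD finds an origin-centered halfspace of error $O(\opt)+\eps$ whenever the marginal is \emph{well-behaved}. This means that it is isotropic and that each two-dimensional projection has a density that is bounded below near the origin and bounded above by a decaying envelope.

In the testable learning model of Rubinfeld and Vasilyan \cite{RV23}, the algorithm has to check what it relies on. A tester-learner may reject its data, but whenever it accepts, its hypothesis must be near-optimal. It is required to accept data with a given target marginal. A \emph{universal} tester-learner \cite{GKSV23b} is required to accept every marginal in a given family.

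The work of \cite{GKSV23a} brought nonconvex SGD into this model, obtaining $O(\opt)+\eps$ in polynomial time for a Gaussian target (see also \cite{DKK23}). Its sequel \cite{GKSV23b} gave a universal tester-learner for well-behaved marginals that also satisfy a Poincar\'e inequality. The learner has no use for this last condition, which is there only to make a test pass. The natural goal of this line of work, raised in \cite[Section 2]{GKSV23b}, is a tester-learner that accepts everything the learner can handle. We ask whether one exists.

\paragraph{Our contributions}
Our main result is that, under standard hardness assumptions, it does not.

\begin{theorem}[Formally stated as Theorem \ref{thm:main}]\label{thm:intro-main}
Assume ETH and the subexponential hardness of learning parities with noise (LPN). Then no polynomial-time tester-learner for origin-centered halfspaces accepts all well-behaved marginals and guarantees error $O(\opt)+\eps$. It cannot even guarantee error $0.49$ when $\opt$ is an arbitrarily small constant.
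\end{theorem}

Two natural relaxations do not help. The theorem holds if the tester need only accept marginals whose two-dimensional densities are within $\zeta(1+\norm{t})^{-1/\zeta}$ of the standard Gaussian density, for any constant $\zeta>0$. Also, $O(\opt)+\eps$ stays out of reach if the tester may reject whenever $\opt$ exceeds a small constant of its choice.

The second result shows that the obstacle is universality itself.

\begin{theorem}[Formally stated as Theorem \ref{thm:upper}(a)]
For every well-behaved target $D^*$, origin-centered halfspaces can be testably learned with respect to $D^*$ up to error $O(\opt)+\eps$ in time $\poly(d,1/\eps)$, given unlabeled samples from $D^*$.
\end{theorem}

To our knowledge, this is the first computational separation of universally testable learning of halfspaces from ordinary agnostic learning, and from testable learning with a known target.

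We also study the role of the tails. The examples listed in \cite[Table 1]{DKTZ20} have Gaussian, exponential and polynomial envelopes. For \emph{proper} tester-learners, which output a halfspace as those of \cite{GKSV23a,GKSV23b,DKK23} do, we settle all three cases.

\begin{theorem}[Formally stated as Theorems \ref{thm:proper} and \ref{thm:upper}(b)]
Well-behaved marginals with a Gaussian envelope have a proper polynomial-time universal tester-learner with error $O(\opt)+\eps$. Assuming only ETH, those with an exponential envelope have none, for any nontrivial error guarantee.
\end{theorem}

We do not know whether \emph{improper} tester-learners can handle an exponential envelope.

\paragraph{Our techniques}
Showing that a particular test is hard to implement would not be enough, because a tester-learner can run other tests, look at the labels, or output a hypothesis of another kind. We instead give a map that \emph{masks} the examples of any learning problem, using a Boolean formula as a key. If the formula is unsatisfiable, the masked examples look Gaussian in every plane, so they must be accepted. If it is satisfiable, some halfspace can read the original problem through the mask. We take the original problem to be cryptographically hard, so in this case the data must be rejected. The tester's answer then decides satisfiability.

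\subsection{Related work}

Testable learning of halfspaces to error $\opt+\eps$ was achieved in \cite{RV23,GKK23}, in time exponential in $\poly(1/\eps)$. Besides the fully polynomial algorithms above, there are now tester-learners for halfspaces with a threshold under adversarial noise \cite{DKLZ24,DKM26} and under Massart noise \cite{DIKL26}. The algorithm of \cite{DKM26} handles any fixed log-concave target. The separations between learning and testable learning in \cite{RV23,GKK23} are information-theoretic. They cannot apply to halfspaces, for which empirical risk minimization is a sample-efficient tester-learner that never rejects.

The universal tester of \cite{GKSV23b} uses a sum-of-squares certificate for fourth moments. Such certificates exist for all subgaussian \cite{DHPT25} and all log-concave \cite{Sto26} distributions. Our result for Gaussian envelopes is a direct application of \cite{DHPT25}, included to mark the boundary. In general, fourth moments are hard to certify \cite{BBH12,HL19}; see \cite{HT26} for recent approximation algorithms. This hardness does not by itself say anything about tester-learners.

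Our reduction borrows from the theory of unentangled quantum proofs. The encoding of an assignment by $o(n)$ copies of an $n$-dimensional vector is from \cite{ABDFS09}. Amplification through the separability of the swap test is from \cite{HM13}. The link between these ideas and moments of random product vectors is from \cite{BBH12}. We need a version for very unbalanced tensor products, which we prove from scratch. Distribution-free agnostic learning of halfspaces is known to be hard \cite{Dan16,DKMR22,Tie23}. The encoding of parities that we use follows the ideas of \cite{KKMS08,Dan16}. There are barriers to basing the hardness of improper learning on worst-case assumptions alone \cite{ABX08}, so an assumption like LPN is to be expected in Theorem \ref{thm:intro-main}.

\subsection{Technical overview}

From a formula on $n$ variables we build spaces $V_L$ of symmetric tensors of order $L$. A satisfying assignment, written as a unit vector $\s$, gives the element $\s^{\otimes L}\in V_L$. If the formula is far from satisfiable, we show that each unit tensor in $V_{a+b}$, viewed as an $n^a\times n^b$ matrix, has operator norm $\exp(-\Omega(ab/n))$. This is useful already for $L=n^{1-\Omega(1)}$, where the dimension of $V_L$ is much less than $2^n$.

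The mask is the projection onto $V_L$ of $\uu_1\otimes\cdots\otimes\uu_k\otimes G$, where the $\uu_i$ are random sign tensors and $G$ is Gaussian. Given the $\uu_i$, its component along a unit tensor $T$ is Gaussian with variance $\norm{T(\uu_1,\dots,\uu_k)}^2$. In the unsatisfiable case, this variance is concentrated near $1$ for every $T$. For $T=\s^{\otimes L}$, it is a product of $k$ independent fluctuating factors, and is typically $e^{-\Omega(k)}$. So the mask almost vanishes in one hidden direction.

Next we must place information in that direction without knowing $\s$. For this we use a \emph{carrier}: an isotropic random vector of mean zero whose component in the hidden direction is nevertheless close to a fixed positive number with high probability. It comes from the polynomial $1-\prod_j(1+\theta g_j)$ in independent centered variables $g_j$. Its mean is $0$, but it tends to $1$ in probability. A masked example is the mask plus a small multiple of the carrier tensored with the original example.

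The algorithm for a known target runs the learner once and then certifies its output. If the output has error $\sigma$, we look for a weighted subset of the data, of mass $O(\sigma)$, on which the labels are uncorrelated with every linear function after a rescaling. A fourth-moment bound forces every halfspace to err on a constant fraction of this subset. When the target is known, that bound can be checked by comparing two tensors.

\section{Preliminaries}

\paragraph{Notation and setup}
Examples lie in $\R^d\times\{\pm1\}$, and $\opt$ is the least error of a halfspace $\sign\inn{\w,\x}$ with $\w\neq0$. Hypotheses must be evaluable in polynomial time. Isotropic means mean zero and covariance $I$. The norm $\norm{\cdot}$ is Euclidean, also for tensors. We write $\gamma_\Gamma$ for the density of $\mathcal N(0,\Gamma)$ on $\R^2$, and $\gamma=\gamma_I$.

\begin{definition}[Testable learning, \cite{RV23,GKSV23b}]\label{def:tl}
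Let $\Fam$ be a family of marginals. A tester-learner for $\Fam$ with error $\psi(\opt)+\eps$ receives i.i.d.\ samples from an arbitrary labeled distribution, and either rejects, or accepts and outputs a hypothesis. It must satisfy:
\begin{enumerate}[label=(\alph*),nosep]
\item (Soundness.) With probability at most $1/10$, it accepts and has error above $\psi(\opt)+\eps$.
\item (Completeness.) If the marginal is in $\Fam$, it accepts with probability at least $9/10$.
\end{enumerate}
\end{definition}

Our lower bounds apply to a weaker object.

\begin{definition}\label{def:weak}
Let $0<\eta<\rho<1/2$. An \emph{$(\eta,\rho)$-tester-learner} for $\Fam$ must satisfy:
\begin{enumerate}[label=(\alph*),nosep]
\item If $\opt\le\eta$, then with probability at most $1/10$ it accepts and has error above $\rho-\eta$.
\item If the marginal is in $\Fam$ and $\opt\le\rho$, it accepts with probability at least $9/10$.
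\end{enumerate}
\end{definition}

If $\psi$ is nondecreasing and is below $\rho$ at some positive point, then Definition \ref{def:tl} with a small constant $\eps$ implies Definition \ref{def:weak} for a small constant $\eta$.

\begin{definition}[Well-behaved marginals, \cite{DKTZ20,GKSV23b}]\label{def:wb}
An isotropic distribution is \emph{$\lambda$-well-behaved}, for $\lambda\ge1$, if the density $q$ of each two-dimensional projection satisfies $q(t)\ge1/\lambda$ for $\norm t\le1/\lambda$, and $q(t)\le Q(\norm t)$ everywhere. Here the \emph{envelope} $Q$ satisfies $\sup Q\le\lambda$ and $\int_0^\infty r^jQ(r)\,dr\le\lambda$ for $j=1,3,5$.
\end{definition}

These are the isotropic members of the family called $\lambda$-nice in \cite{GKSV23b}.

\begin{proposition}[{\cite[Theorem 3.1]{DKTZ20}}]\label{prop:learner}
For every $\lambda$ there is a constant $C_0$ and an algorithm that, under any $\lambda$-well-behaved marginal, finds a halfspace of error at most $C_0\opt+\eps$ with probability $1-\delta$ in time $\poly(d,1/\eps,\log(1/\delta))$.
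\end{proposition}

For $0<\zeta\le1/20$, let $\Pfam_\zeta$ and $\Efam_\zeta$ be the families of isotropic distributions all of whose two-dimensional densities satisfy, respectively,
\begin{align}
|q(t)-\gamma(t)|&\le\zeta\,(1+\norm t)^{-1/\zeta}\quad\text{for all }t,\label{eq:poly}\\
|q(t)-\gamma(t)|&\le\zeta\,e^{-\norm t/\zeta}\quad\text{for all }t.\label{eq:exp}
\end{align}
Then $\Efam_\zeta\subseteq\Pfam_\zeta$, and every member of $\Pfam_\zeta$ is $25$-well-behaved.

\paragraph{Hardness assumptions}
The first assumption follows from randomized ETH by the sparsification lemma \cite{IPZ01}.

\begin{assumption}\label{as:eth}
For no constant $c>0$ can 3SAT with $M$ clauses be decided in randomized time $O(2^{M^{1-c}})$.
\end{assumption}

For $I\subseteq[m]$ let $\chi_I(\bb)=\prod_{i\in I}b_i$. An LPN sample with noise rate $\beta$ is a pair $(\bb,y)$, where $\bb$ is uniform in $\{\pm1\}^m$ and $y$ is $\chi_I(\bb)$, flipped with probability $\beta$. The secret $I$ is uniformly random and is shared by all samples.

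\begin{assumption}\label{as:lpn}
For each constant noise rate in $(0,1/2)$ there is $\tau_0>0$ such that, for all large $m$, no circuit of size $2^{m^{1/2+\tau_0}}$ distinguishes LPN samples from uniform pairs with advantage $1/3$.
\end{assumption}

The best known attack takes time $2^{O(m/\log m)}$ \cite{BKW03}.

\paragraph{Tools}
A not-all-equal (NAE) constraint requires three literals, possibly with repeated variables, not to have the same value.

\begin{proposition}[\cite{Din07,PY91}]\label{prop:pcp}
There are constants $\Delta,c_0>0$ and a polynomial-time reduction from 3SAT with $M$ clauses to systems $\Phi$ of NAE constraints on $n$ variables, with $M\le n\le M\polylog M$ and each variable in at most $\Delta$ constraints. Satisfiable formulas map to satisfiable systems. Unsatisfiable formulas map to \emph{far} systems, in which every assignment violates at least $c_0n$ constraints.
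\end{proposition}

This is the quasilinear PCP theorem followed by two standard steps. Replace each clause $l_1\vee l_2\vee l_3$ by $\mathrm{NAE}(l_1,l_2,v)$ and $\mathrm{NAE}(\neg v,l_3,v_0)$, with $v$ new and $v_0$ global. Then give each occurrence of a variable its own copy, and join the copies along an expander by equalities $\mathrm{NAE}(v,v,\neg v')$.

We also use the Hanson--Wright inequality \cite{RV13} in the following form. If $\uu$ has independent uniform $\pm1$ entries, $A\succeq0$, $\tr A=1$ and $\norm A_\op\le\delta$, then for an absolute constant $c>0$,
\begin{equation}\label{eq:hw}
\pr\big[|\uu^\top A\uu-1|>t\big]\le2\exp\big(-c\min(t,t^2)/\delta\big).
\end{equation}

\section{Encoding a formula by a space of tensors}\label{sec:tensors}

Fix a system $\Phi$ as in Proposition \ref{prop:pcp}. We identify assignments with unit vectors $\s\in\{\pm n^{-1/2}\}^n$, and literals with linear forms $\pm s_i$. For a constraint $e=\mathrm{NAE}(l_1,l_2,l_3)$, let $M_e$ be the symmetric matrix of the quadratic form
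\[
l_1l_2+l_2l_3+l_3l_1+l_1^2 .
\]
Then $\s^\top M_e\s$ is $0$ if $\s$ satisfies $e$, and $4/n$ otherwise. Let $\Quad$ be the span of the $M_e$ and of all diagonal matrices of trace zero.

For $L\ge2$, let $V_L$ be the space of symmetric tensors in $(\R^n)^{\otimes L}$ that vanish when two indices are contracted with any matrix in $\Quad$. Let $\Pi_L$ be the orthogonal projection onto $V_L$. An orthonormal basis of $V_L$ can be computed in time $n^{O(L)}$. Directly from the definition,
\begin{equation}\label{eq:basic}
V_{a+b}\subseteq(\R^n)^{\otimes a}\otimes V_b\quad(b\ge2),\qquad\text{and}\qquad \s^{\otimes L}\in V_L\ \text{ if $\s$ satisfies $\Phi$}.
\end{equation}
For $L=o(n)$ the space is nonzero even when $\Phi$ is far. It contains the symmetrized product of any $L$ distinct coordinate vectors whose variables pairwise share no constraint.

The main structural fact is the following. Its proof is in Appendix \ref{app:tensors}.

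\begin{proposition}\label{prop:flat}
There is a constant $c_3>0$ such that the following holds if $\Phi$ is far, $a\ge1$ and $\max(2a,6)\le b\le n$. Every $T\in V_{a+b}$, viewed as an $n^a\times n^b$ matrix, satisfies
\[
\norm T_\op^2\le e^{-c_3ab/n}\,\norm T^2 .
\]
\end{proposition}

It follows that random contractions nearly preserve norms. Call positive integers $(a_1,\dots,a_k;b)$ a \emph{chain} if $L=a_1+\dots+a_k+b\le n$ and, for all $i$, we have $2a_i\le b$ and $a_ib\ge n\log^2n$. Call the chain \emph{steep} if moreover
\[
a_ib\ge(1+a_1+\dots+a_{i-1})\,n\log^2n\quad\text{for all }i.
\]
We allow $k=0$. For $T\in V_L\otimes\R^N$ and $\uu_i\in(\R^n)^{\otimes a_i}$, let $T(\uu_1,\dots,\uu_k)\in V_b\otimes\R^N$ be the contraction of the first $L-b$ indices of $T$ with $\uu_1\otimes\dots\otimes\uu_k$.

\begin{lemma}\label{lem:chain}
Let $\Phi$ be far, let $(a_1,\dots,a_k;b)$ be a chain, and let $T\in V_L\otimes\R^N$ have norm $1$. Let the $\uu_i$ have independent uniform $\pm1$ entries, and put $\Xi=\norm{T(\uu_1,\dots,\uu_k)}^2$.
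\begin{enumerate}[label=\textnormal{(\alph*)},nosep]
\item Always $\Xi\le n^n$. For large $n$, we have $\pr[|\Xi-1|>1/n]\le e^{-n^2}$.
\item If the chain is steep, $C>0$ and $n\ge n_0(k,C)$, then $\ex e^{C\Xi}\le2e^C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T_i=T(\uu_1,\dots,\uu_i)$ and $\xi_i=\norm{T_i}^2/\norm{T_{i-1}}^2$, with $\xi_i=1$ if $T_{i-1}=0$. Then $\Xi=\prod_i\xi_i$ and $\xi_i\le n^{a_i}$, so $\Xi\le n^n$.

Fix $\uu_1,\dots,\uu_{i-1}$ with $T_{i-1}\ne0$. By \eqref{eq:basic}, $T_{i-1}\in V_{a_i+b'}\otimes\R^N$ for some $b'\in[b,n]$. Apply Proposition \ref{prop:flat} to each of its $N$ slices and add. This shows that $\xi_i=\uu_i^\top A\uu_i$, where $A\succeq0$, $\tr A=1$ and
\[
\norm A_\op\le\delta_i:=e^{-c_3a_ib/n}\le e^{-c_3\log^2n}.
\]
By \eqref{eq:hw} and a union bound, all $k\le n$ factors lie in $1\pm n^{-3}$ except with probability $e^{-n^2}$. This proves (a).

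For (b), let $R_i=n^{a_1+\dots+a_{i-1}}$. Steepness gives $R_i\delta_i\le e^{-c_3\log^2n}$ for large $n$. Suppose that $\Xi>t\ge2^{k+1}$, and let $i$ be the last index with $\xi_i>2$. Then $\xi_i>t_i:=\max\{2,\,t/(2^kR_i)\}$, and so $\xi_i-1>t_i/2\ge1$. By \eqref{eq:hw},
\[
\pr[\Xi>t]\le\sum_i2\exp\Big(-\frac{ct}{2^{k+1}R_i\delta_i}\Big)\le2k\,e^{-nt}
\]
for large $n$. Hence the event $\Xi>2^{k+1}$ contributes $o(1)$ to $\ex e^{C\Xi}$. By (a), its complement contributes at most $e^C+o(1)$.
\end{proof}

\section{Masking a learning problem}\label{sec:mask}

A \emph{source} is a distribution of pairs $(\f,y)\in\R^N\times\{\pm1\}$ with $\norm\f=1$ and $\ex[\f\f^\top]=I/N$. We now describe how $\Phi$ is used to mask a source. The construction has constant parameters $r\in\mathbb N$, $\tau\in(0,1/4]$, $\sigma\in(0,1/10)$ and $\rho\in(0,1/2)$, and $n$ is large in terms of all of them. All random objects introduced below are independent and are drawn afresh for each example.

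\paragraph{The carrier}
For $j\in[r]$ let $e_j=\tau3^{1-j}$ and $\ell_j=\lceil n^{1-e_j}\rceil$. For nonempty $S\subseteq[r]$ let $L_S=\sum_{j\in S}\ell_j$, and put $E=\bigoplus_SV_{L_S}$. Draw $\vv_j\in(\R^n)^{\otimes\ell_j}$ with uniform $\pm1$ entries. The carrier $\z\in E$ has blocks
\[
\z_S=\Pi_{L_S}\Big(\bigotimes_{j\in S}\vv_j\Big).
\]
It is isotropic on $E$. Indeed each block is isotropic, and two different blocks are uncorrelated because some $\vv_j$ occurs in only one of them.

For $i<j$ we have $\ell_i\ell_j/n\ge n^{1-4e_i/3}$, whereas $1+\ell_1+\dots+\ell_{i-1}=O(n^{1-3e_i})$. Therefore the numbers $(\ell_j)_{j\in S}$, in increasing order, form a steep chain whose last entry plays the role of $b$.

\paragraph{The mask}
Choose orders $a_1,\dots,a_k$ in one of two ways:
\begin{itemize}[nosep]
\item \emph{Long mask:} $\tau<1/10$, $k=\lceil n^{1-4\tau}\rceil$ and $a_i=\lceil n^{2\tau}\rceil$.
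\item \emph{Steep mask:} $k$ is a constant, $\tau=1/(4k)$ and $a_i=\lceil n^{2i\tau}\rceil$.
\end{itemize}
In both cases $b_S:=L_S-\sum_ia_i\ge n^{1-\tau}/2$, and $(a_1,\dots,a_k;b_S)$ is a chain for every $S$. In the second case it is steep, since $a_ib_S/n\ge n^{(2i-1)\tau}/2$. Draw $\uu_i\in(\R^n)^{\otimes a_i}$ with uniform $\pm1$ entries, and standard Gaussians $G_S\in(\R^n)^{\otimes b_S}\otimes\R^N$. The mask $Z\in E\otimes\R^N$ has blocks
\[
Z_S=(\Pi_{L_S}\otimes I)(\uu_1\otimes\dots\otimes\uu_k\otimes G_S).
\]
It is isotropic. For $T\in E\otimes\R^N$, conditionally on the $\uu_i$,
\begin{equation}\label{eq:condvar}
\inn{T,Z}\sim\mathcal N\Big(0,\ \sum_S\norm{T_S(\uu_1,\dots,\uu_k)}^2\Big).
\end{equation}

\paragraph{The masked example}
Put $\varsigma=0.9^k$. We require $\varsigma\le\sigma$, and set $\alpha=(1-\sigma^2/N-\varsigma^2)^{1/2}$. Draw $x_0\sim\mathcal N(0,1)$ and a standard Gaussian $\mathbf g\in E\otimes\R^N$. Let $t_\rho$ satisfy $\pr[|x_0|<t_\rho]=2\rho$. The source example $(\f,y)$ is mapped to $(\x,\tilde y)$, where
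\begin{equation}\label{eq:masked}
\x=(x_0,\x'),\qquad \x'=\alpha Z+\sigma\,\z\otimes\f+\varsigma\,\mathbf g,\qquad \tilde y=\sign(x_0+t_\rho y).
\end{equation}
The vector $\x$ is exactly isotropic. Its label is $y$ inside the band $|x_0|<t_\rho$ and is $\sign(x_0)$ outside. In particular, the halfspace $\sign(x_0)$ has error $\rho$, so
\begin{equation}\label{eq:optrho}
\opt\le\rho\quad\text{for every masked distribution.}
\end{equation}
The dimension $d$, and the time needed to mask an example, are at most
\begin{equation}\label{eq:size}
\poly(N)\cdot\exp\big(O(n^{1-e_r}\log n)\big).
\end{equation}
We describe the reduction with real numbers. Because of the Gaussian terms $x_0$ and $\varsigma\mathbf g$, computing the other terms to $\poly(n)$ bits changes the law of a sample of size at most $2^n$ by $o(1)$ in total variation.

\begin{lemma}[Far systems give nearly Gaussian marginals]\label{lem:far}
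For every $\zeta$ and $r$ there is $\sigma_0=\sigma_0(\zeta,r)\in(0,1/10)$ such that the following holds if $\sigma\le\sigma_0$, $\Phi$ is far and $n$ is large. Conditionally on any value of $(\f,y)$, every two-dimensional projection of $\x$ satisfies \eqref{eq:poly} under the long mask and \eqref{eq:exp} under the steep mask. Consequently the marginal of $\x$ lies in $\Pfam_\zeta$ or $\Efam_\zeta$, respectively.
\end{lemma}

\begin{proof}
Let $p=1/\zeta$. Let $\omega(t)=(1+\norm t)^p$ for the long mask, and $\omega(t)=e^{p\norm t}$ for the steep mask. In both cases $\omega(t+t')\le\omega(t)\omega(t')$ and $\omega(t)\le e^{p\norm t}$. Fix $(\f,y)$ and two orthonormal vectors $(h_1,T_1),(h_2,T_2)\in\R\oplus(E\otimes\R^N)$. Given all $\uu_i$ and $\vv_j$, the projection of $\x$ onto these vectors is Gaussian. Its mean is $\sigma\mu$, where $\mu_i=\inn{T_i,\z\otimes\f}$. Its covariance $\Gamma$ depends only on the $\uu_i$, so it is independent of $\mu$. Thus the density is $q(t)=\ex\gamma_\Gamma(t-\sigma\mu)$, and we must show that $\sup_t\omega(t)|q(t)-\gamma(t)|\le\zeta$.

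\emph{The mean.} Since $\norm\f=1$, each $\mu_i$ is a sum of fewer than $2^r$ terms $\inn{U,\z_S}$, with $U\in V_{L_S}$ and $\norm U\le1$. In such a term, condition on all the $\vv_j$ except the last one in $S$. What remains is a sum of independent signs whose variance is $\norm U^2$ times the variable $\Xi$ of a steep chain. By Lemma \ref{lem:chain}(b), for any constant $C$ and large $n$,
\[
\ex e^{\pm C\inn{U,\z_S}}\le\ex e^{C^2\Xi/2}\le2e^{C^2/2}.
\]
H\"older's inequality now gives $\ex e^{(p+1)\norm\mu}\le K$, where $K$ depends only on $p$ and $r$.

\emph{The covariance.} For a unit vector $c\in\R^2$ put $(h,T)=c_1(h_1,T_1)+c_2(h_2,T_2)$. By \eqref{eq:condvar},
\[
c^\top\Gamma c=h^2+\varsigma^2\norm T^2+\alpha^2\sum_S\norm{T_S}^2\,\Xi_{c,S},
\]
where $T_S$ is the block of $T$ indexed by $S$, and $\Xi_{c,S}$ is the variable of Lemma \ref{lem:chain} for $T_S/\norm{T_S}$ (or $1$ if $T_S=0$). Let $\mathcal G$ be the event that $|\Xi_{c,S}-1|\le1/n$ for all $S$ and for the three vectors $c=(1,0)$, $(0,1)$ and $(1,1)/\sqrt2$. Then $\pr[\mathcal G^c]\le3\cdot2^re^{-n^2}$. On $\mathcal G$, these three vectors satisfy $|c^\top\Gamma c-1|\le2\sigma^2$. Hence $\norm{\Gamma-I}_\op\le6\sigma^2\le\sigma$.

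\emph{The contribution of $\mathcal G$.} By the mean value theorem, there is $C_p$ depending only on $p$ such that
\[
\omega(t)|\gamma_\Gamma(t)-\gamma(t)|\le C_p\sigma,\qquad \omega(t)|\gamma(t-t')-\gamma(t)|\le C_p\norm{t'}\,\omega(t')
\]
for all $t,t'$, whenever $\norm{\Gamma-I}_\op\le\sigma\le1/10$. Therefore, on $\mathcal G$,
\[
\omega(t)|\gamma_\Gamma(t-\sigma\mu)-\gamma(t)|\le C_p\,\sigma\,(1+\norm\mu)\,\omega(\mu).
\]
The right side has expectation at most $C_pK\sigma$. We choose $\sigma_0$ so that this is at most $\zeta/2$.

\emph{The contribution of $\mathcal G^c$.} We always have $\Gamma\succeq\varsigma^2I$, and $\varsigma^{-2}\le e^n$. Let $\Lambda=\tr\Gamma$, which is at most $2+2\max\Xi_{c,S}$ over the pairs $(c,S)$ above. Then
\[
\omega(t)\gamma_\Gamma(t-\sigma\mu)\le e^n\omega(\mu)\,Y,\qquad\text{where } Y=\sup_{t'}\omega(t')e^{-\norm{t'}^2/(2\Lambda)}.
\]
For the long mask, $Y\le C_p(1+\Lambda)^{p/2}$, and $\ex Y^2=O(1)$ by Lemma \ref{lem:chain}(a). For the steep mask, $Y=e^{p^2\Lambda/2}$, and $\ex Y^2=O(1)$ by Lemma \ref{lem:chain}(b). By the independence of $\mu$ and Cauchy--Schwarz, $\mathcal G^c$ contributes at most
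\[
e^nK\sqrt{\ex[Y^2]\pr[\mathcal G^c]}+\pr[\mathcal G^c]\,\sup_t\omega(t)\gamma(t)=o(1).
\]
This proves the conditional bound. Averaging over $(\f,y)$ gives the last assertion.
\end{proof}

\begin{lemma}[Satisfiable systems preserve the source]\label{lem:sat}
For every $\beta\in(0,1/10)$ there is $r_0(\beta)$ such that the following holds if $r\ge r_0$, $\Phi$ is satisfiable and $n$ is large. Suppose that some $\w\in\R^N$ satisfies
\begin{equation}\label{eq:satcond}
\pr\big[|\inn{\w,\f}-y|>\beta\big]\le\beta\qquad\text{and}\qquad 2^{r+1}\,0.9^k\,\norm\w\le\sigma\beta^2 .
\end{equation}
Then the masked distribution has $\opt\le(3+4t_\rho)\beta$.
\end{lemma}

\begin{proof}
Let $\s$ satisfy $\Phi$, and let $g_j=\inn{\s^{\otimes\ell_j},\vv_j}$. These are independent normalized sums of signs, so $\ex g_j=0$, $\ex g_j^2=1$ and $\ex|g_j|^3\le3$. There is an absolute constant $C$ such that $|1+u|^{1/2}\le1+u/2-u^2/8+C|u|^3$ for all real $u$. Hence there are absolute constants $\theta,\kappa\in(0,1)$ with $\ex|1+\theta g_j|^{1/2}\le\kappa$. The product $P=\prod_j(1+\theta g_j)$ then satisfies
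\[
\pr[|P|>\beta]\le\kappa^r/\sqrt\beta\le\beta\qquad\text{for }r\ge r_0(\beta).
\]

Let $T^*$ have blocks $T^*_S=-\theta^{|S|}\s^{\otimes L_S}$. It lies in $E$ by \eqref{eq:basic}, its norm is at most $2^r$, and
\[
\inn{T^*,\z}=-\sum_{S\ne\emptyset}\ \prod_{j\in S}\theta g_j=1-P .
\]
Put $\w^*=T^*\otimes\w/\sigma$. Then
\[
\inn{\w^*,\x'}=(1-P)\inn{\w,\f}+W,\qquad\text{where } W=\inn{\w^*,\alpha Z+\varsigma\mathbf g}.
\]
By \eqref{eq:condvar}, $\inn{\w^*,Z}$ is conditionally a centered Gaussian with standard deviation $\norm{\w^*}\prod_i|\inn{\s^{\otimes a_i},\uu_i}|$. Each of these $k$ independent factors is the absolute value of a normalized sum of at least $n$ signs, so its mean is $\sqrt{2/\pi}+o(1)\le0.9$. Thus $\ex|W|\le2\cdot0.9^k\norm{\w^*}\le\beta^2$, and $\pr[|W|>\beta]\le\beta$.

Outside an event of probability $3\beta$, we therefore have $|\inn{\w^*,\x'}-y|\le4\beta$. In that case, the halfspace $\sign(x_0+t_\rho\inn{\w^*,\x'})$ can differ from $\tilde y$ only if $|x_0+t_\rho y|\le4t_\rho\beta$. This last event has probability at most $4t_\rho\beta$.
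\end{proof}

\section{Hardness of universally testable learning}\label{sec:hard}

\begin{theorem}[No universal tester-learner]\label{thm:main}
Under Assumptions \ref{as:eth} and \ref{as:lpn}, for all constants $0<\eta<\rho<1/2$ and $0<\zeta\le1/20$, there is no $\poly(d)$-time $(\eta,\rho)$-tester-learner for $\Pfam_\zeta$.
\end{theorem}

The source will be LPN. The next lemma turns it into a linear problem, using the fact that a parity is a function of a sum that is usually $O(\sqrt m)$ in size (cf.\ \cite{KKMS08,Dan16}).

\begin{lemma}\label{lem:lpn}
Fix $\beta\in(0,1/10)$. For large $m$ there is a map $\f:\{\pm1\}^m\to\R^N$, with $N=\exp(O(\sqrt m\log m))$ and computable in time $\poly(N)$, such that $\norm{\f(\bb)}=1$ and $\ex[\f(\bb)\f(\bb)^\top]=I/N$ for uniform $\bb$. Moreover, for every secret $I$ there is $\w$ with $\norm\w\le\exp(O(\sqrt m\log m))$ such that LPN samples of noise rate $\beta/2$ satisfy $\pr[|\inn{\w,\f(\bb)}-y|>\beta]\le\beta$.
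\end{lemma}

\begin{proof}
Let $R=\sqrt{2m\log(4/\beta)}$ and $D=\lceil10R\rceil$. Let $\f(\bb)=N^{-1/2}(\chi_J(\bb))_{|J|\le D}$, where $N\le(m+1)^D$ is the number of such sets $J$. The properties of $\f$ follow from the orthonormality of parities.

Put $u=\sum_{i\in I}b_i$. Then $\chi_I(\bb)=\cos(\pi(|I|-u)/2)$, and $\pr[|u|>R]\le\beta/2$ by Hoeffding's inequality. Let $F(u)$ be the degree-$D$ Taylor polynomial of this cosine at $u=0$. On $[-R,R]$ its error is at most $(\pi R/2)^{D+1}/(D+1)!\le2^{-D}\le\beta$. On $[-m,m]$ we have $|F|\le e\,(2m)^D$. As a function of $\bb$, $F(u)$ has degree at most $D$, so it equals $\inn{\w,\f(\bb)}$ for some $\w$. Parseval's identity gives $\norm\w\le\sqrt N\,e\,(2m)^D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that $A$ is such a tester-learner. Choose the constants in the following order. Take $\beta<1/10$ with $(3+4t_\rho)\beta\le\eta$, then $r=r_0(\beta)$, then $\sigma=\sigma_0(\zeta,r)$. Let $\tau_0$ be given by Assumption \ref{as:lpn} for noise rate $\beta/2$. Take $\tau<1/10$ so small that $(2-10\tau)(1/2+\tau_0)>1$.

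For a system $\Phi$ on $n$ variables, put $m=\lfloor n^{2-10\tau}\rfloor$. Use the long mask and the features of Lemma \ref{lem:lpn}. Both $\log N$ and $\log\norm\w$ are at most $O(n^{1-5\tau}\log n)=o(k)$, so \eqref{eq:satcond} holds for LPN samples when $n$ is large. By \eqref{eq:size}, running $A$ on masked data takes time $2^{n^{1-c}}$ for a constant $c>0$.

Let $D_\Phi$ be the masked distribution obtained from \emph{uniform} pairs $(\bb,y)$. It can be sampled given only $\Phi$. Under $D_\Phi$, the label inside the band $|x_0|<t_\rho$ is a fair coin independent of $\x$. So every hypothesis, of any form, has error at least $\rho$. There are two cases.

\emph{Case 1: for all large $n$ and all satisfiable $\Phi$ on $n$ variables, $A$ accepts $D_\Phi$ with probability less than $1/2$.} If $\Phi$ is far, then $D_\Phi$ has its marginal in $\Pfam_\zeta$ by Lemma \ref{lem:far}, and $\opt\le\rho$ by \eqref{eq:optrho}. So $A$ accepts with probability at least $9/10$. A constant number of runs of $A$ therefore distinguishes satisfiable systems from far ones. Since $n\le M\polylog M$ in Proposition \ref{prop:pcp}, this decides 3SAT in time $O(2^{M^{1-c/2}})$, contradicting Assumption \ref{as:eth}.

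\emph{Case 2: for infinitely many $n$ there is a satisfiable $\Phi$ for which $A$ accepts $D_\Phi$ with probability at least $1/2$.} Hardwire this $\Phi$ into the following distinguisher. Given pairs $(\bb,y)$, mask them and run $A$. If $A$ accepts, estimate the error of its hypothesis on fresh masked pairs, to within $\eta/4$ with probability $0.99$. Output $1$ exactly when $A$ accepts and the estimate exceeds $\rho-\eta/2$.

On uniform pairs every hypothesis has error at least $\rho$, so the output is $1$ with probability at least $0.49$. On LPN samples, Lemmas \ref{lem:sat} and \ref{lem:lpn} give $\opt\le\eta$ for every secret. By soundness, the output is then $1$ with probability at most $0.11$. The advantage exceeds $1/3$, and it is preserved by a suitable fixing of the random bits. The circuit has size at most $2^n\le2^{m^{1/2+\tau_0}}$ for infinitely many $m$, contradicting Assumption \ref{as:lpn}.
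\end{proof}

For proper tester-learners, a trivial source is enough. This lets us use the steep mask.

\begin{theorem}[Proper tester-learners and exponential envelopes]\label{thm:proper}
Under Assumption \ref{as:eth}, for all constants $0<\eta<\rho<1/2$ and $0<\zeta\le1/20$, there is no $\poly(d)$-time $(\eta,\rho)$-tester-learner for $\Efam_\zeta$ whose hypotheses are halfspaces.
\end{theorem}

\begin{proof}
Decreasing $\zeta$ shrinks the family, so we may assume $\pi\zeta^3\le\eta/8$. Use the source with $N=1$ and $\f=y$ a uniform sign. Choose $\beta$, $r$ and $\sigma$ as in the previous proof. Then choose a constant $k$ so that \eqref{eq:satcond} holds with $\w=1$, and use the steep mask with $\tau=1/(4k)$. This order of choices is possible because $r_0$ and $\sigma_0$ do not depend on $k$ or $\tau$. Given $\Phi$, sample the masked distribution and apply the decision rule of Case 2.

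If $\Phi$ is satisfiable, then $\opt\le\eta$ by Lemma \ref{lem:sat}, and the output is $1$ with probability at most $0.11$.

If $\Phi$ is far, then the marginal is in $\Efam_\zeta$ and $\opt\le\rho$, so the tester accepts with probability at least $9/10$. Any halfspace depends only on $x_0$ and on $\inn{T,\x'}$ for one unit vector $T$. Integrating \eqref{eq:exp} shows that, given either value of $y$, the law of $\inn{T,\x'}$ is within total variation distance $\pi\zeta^3$ of $\mathcal N(0,1)$. Since $x_0$ is independent of $(\x',y)$, every halfspace has error at least $\rho-\pi\zeta^3\ge\rho-\eta/8$. So the output is $1$ with probability at least $0.89$.

By \eqref{eq:size} and Proposition \ref{prop:pcp}, this contradicts Assumption \ref{as:eth}.
\end{proof}

\section{Testably learning halfspaces with a well-behaved target}\label{sec:upper}

The notation in this section is independent of that in Sections \ref{sec:tensors}--\ref{sec:hard}. All constants depend only on $\lambda$.

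\begin{theorem}[Tester-learners for well-behaved marginals]\label{thm:upper}
Fix $\lambda\ge1$. There is a proper tester-learner for $\Fam$ with error $O(\opt)+\eps$ and running time $\poly(d,1/\eps)$ in each of the following cases.
\begin{enumerate}[label=\textnormal{(\alph*)},nosep]
\item $\Fam=\{D^*\}$ for any $\lambda$-well-behaved $D^*$, and the algorithm has unlabeled samples from $D^*$.
\item $\Fam$ consists of all $\lambda$-well-behaved marginals with an envelope $Q(r)\le\lambda e^{-r^2/\lambda}$.
\end{enumerate}
\end{theorem}

As in \cite{GKSV23a,GKSV23b}, the tests are localized around a candidate. For a unit vector $\w$ and $\sigma\in(0,1]$, write $\perp$ for projection orthogonal to $\w$, and map each example to
\begin{equation}\label{eq:z}
\z=y\cdot\frac{s\,\w+\x^\perp}{\max(1,|s|)},\qquad\text{where } s=\frac{\inn{\w,\x}}{\sigma}.
\end{equation}
For a unit vector $\vv$ put $\vv'=\inn{\vv,\w}\w/\sigma+\vv^\perp$. Then $\inn{\vv,\z}=y\inn{\vv',\x}/\max(1,|s|)$. So $\inn{\vv,\z}<0$ implies that the halfspace $\vv'$ errs, and every halfspace arises from some $\vv$. Note also that $|\inn{\w,\z}|\le1$.

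\begin{algorithm}[ht]
\caption{Tester-learner for well-behaved marginals}\label{alg:main}
\KwIn{Labeled examples, accuracy $\eps$, and in case (a) samples from $D^*$}
\KwOut{A weight vector $\w$, or rejection}
Run the learner of Proposition \ref{prop:learner} with accuracy $\eps/8$ to get a unit vector $\w$.\\
Compute an estimate $\sigma$ of its error to within $\eps/8$. If $\sigma\le\eps/2$, accept and output $\w$.\\
Draw a fresh sample $S$ of size $\poly(d/\eps)$ and form the vectors \eqref{eq:z}. Set $\z=0$ whenever $\norm\x>R$, where $R=\poly(d/\eps)$.\\
\emph{Balance test.} Reject unless there are weights $\nu\in[0,1]^S$ with $\ex_S[\nu]\le C_1\sigma$, $\ex_S[\nu\z]=0$ and $\ex_S[\nu\z\z^\top]\succeq(\sigma/C_1)I$.\\
\emph{Moment test.} In case (a), reject unless $\ex_S[(\z^\perp)^{\otimes4}]$ is within distance $\sigma$ of the same statistic on a sample from $D^*$. In case (b), reject unless $C_2\sigma\norm\vv^4-\ex_S\inn{\vv,\z^\perp}^4$ is a sum of squares.\\
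Accept and output $\w$.
\end{algorithm}

The statistic in the moment test does not depend on the labels. The balance test and the sum-of-squares test are semidefinite programs. The analysis below tolerates solving them to an additive error that is a small multiple of $\sigma$.

\begin{lemma}\label{lem:population}
Let the marginal be $\lambda$-well-behaved. Suppose that $\w$ has error at most $5\sigma/4$ and that $\opt\ge\sigma/(2C_0)$. Let $B$ be the event $|s|\le1$. Then there are constants $c,C>0$ such that, for every unit vector $\vv$,
\begin{gather*}
\ex\inn{\vv,\z^\perp}^4\le C\sigma,\qquad \pr[B]\le C\sigma,\qquad \norm{\ex[\z\ind_B]}\le C\sigma,\\
\ex[\inn{\vv,\z}^2\ind_B]\ge c\sigma,\qquad \ex\max(0,-\inn{\vv,\z})\ge c\sigma .
\end{gather*}
\end{lemma}

\begin{proof}
Write $\vv=\alpha\w+\beta\vv_0$, where $\beta\ge0$ and $\vv_0\perp\w$ is a unit vector. In polar coordinates, for every $a>0$,
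\begin{equation}\label{eq:polar}
\ex\Big[\inn{\vv_0,\x}^4\min\Big(1,\frac a{|\inn{\w,\x}|}\Big)^4\Big]
\le\int_0^\infty r^5Q(r)\int_0^{2\pi}\min\Big(1,\frac a{r|\sin\varphi|}\Big)^4d\varphi\,dr\le Ca,
\end{equation}
because the inner integral is $O(a/r)$. In the same way, $\pr[|\inn{\uu,\x}|\le a]\le Ca$ for every unit vector $\uu$. Taking $a=\sigma$ gives the first two bounds, and the third follows from them by H\"older's inequality. The fourth holds because $(s,\inn{\vv_0,\x})$ has density at least $\sigma/\lambda$ on the square $[-\frac1{2\lambda},\frac1{2\lambda}]^2$.

For the last bound, put $X=\inn{\vv,\z}$, $K=4\lambda^2$ and $\alpha_0=1/(16\lambda K)$. Suppose first that $|\alpha|\le\alpha_0$ and $K\sigma\le1/(2\lambda)$. The region
\[
|s|\le K,\qquad -\tfrac1{2\lambda}\le\sign(s)\inn{\vv_0,\x}\le-\tfrac1{4\lambda}
\]
has probability at least $K\sigma/(2\lambda^2)=2\sigma$. A part of it of probability at least $3\sigma/4$ has $y=\sign(s)$. On that part $X\le\alpha_0-\beta/(4\lambda K)\le-\alpha_0$, which gives the bound.

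Otherwise $|\alpha|>\alpha_0$ or $\sigma>1/(2\lambda K)$. In either case $\norm{\vv'}\ge\max(1,|\alpha|/\sigma)\ge c/\sigma$. Since $\pr[X<0]\ge\opt\ge\sigma/(2C_0)$, it suffices to find a constant $\kappa\in(0,\alpha_0/2]$ with $\pr[|X|\le\kappa]\le\sigma/(4C_0)$. First,
\[
\pr\big[|X|\le\kappa,\ |s|\le\kappa^{-1/2}\big]\le\pr\big[|\inn{\vv',\x}|\le\sqrt\kappa\big]\le C\sigma\sqrt\kappa .
\]
It remains to consider the event that $|X|\le\kappa$ and $|s|>\kappa^{-1/2}$. If $\sigma>1/(2\lambda K)$, Chebyshev's inequality bounds its probability by $\kappa/\sigma^2\le C\kappa\sigma$. If $|\alpha|>\alpha_0$, the event forces $|\inn{\vv_0,\x}|/|s|\ge\alpha_0/2$. Markov's inequality and \eqref{eq:polar} with $a=\sigma\kappa^{-1/2}$ then bound its probability by $C\kappa^{3/2}\sigma$. A small enough $\kappa$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take the samples large enough that all estimates below hold together with probability $9/10$. If $\sigma\le\eps/2$, the algorithm accepts and has error at most $\eps$. So assume that $\sigma>\eps/2$. The error of $\w$ then lies in $[3\sigma/4,5\sigma/4]$.

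\emph{Soundness.} Suppose that both tests pass. Then $\ex_S\inn{\vv,\z^\perp}^4\le C\sigma$ for all unit $\vv$. In case (b) this is immediate. In case (a) it follows from \eqref{eq:polar} for $D^*$, which holds for every $\w$, and from Hoeffding's inequality for the sample from $D^*$.

Fix a unit vector $\vv$ and let $X=\inn{\vv,\z}$. Since $|\inn{\w,\z}|\le1$ and $\ex_S\nu\le C_1\sigma$, we have $\ex_S[\nu X^4]\le C\sigma$. By H\"older's inequality,
\[
\sigma/C_1\le\ex_S[\nu X^2]\le\ex_S[\nu|X|]^{2/3}\,\ex_S[\nu X^4]^{1/3},
\]
so $\ex_S[\nu|X|]\ge c\sigma$. As $\ex_S[\nu X]=0$, half of this comes from negative values of $X$. Applying H\"older's inequality again,
\[
c\sigma/2\le\pr_S[X<0]^{3/4}\,(C\sigma)^{1/4}.
\]
Thus every halfspace has error $\Omega(\sigma)$ on $S$. By uniform convergence for halfspaces, $\opt=\Omega(\sigma)$, and so $\w$ has error $O(\opt)$.

\emph{Completeness.} Let the marginal be in $\Fam$. Proposition \ref{prop:learner} gives $C_0\opt\ge3\sigma/4-\eps/8\ge\sigma/2$, so Lemma \ref{lem:population} applies. Truncation affects an event of probability at most $d/R^2$. It only decreases fourth moments, and it changes the other expectations in the lemma by $O(\sqrt d/R)$, since $\ex\inn{\vv,\z}^4=O(1)$. The truncated vectors are bounded. By Hoeffding's inequality and a net of the sphere, all the conclusions of the lemma therefore hold over $S$, with other constants.

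The convex set $\{\ex_S[\nu'\z]:\nu'\in[0,1]^S\}$ has support function $\ex_S\max(0,\inn{\vv,\z})$, which is at least $c\sigma$ for every unit $\vv$. So it contains the ball of radius $c\sigma$ about the origin. For a small constant $\delta\in(0,1)$, we can thus choose $\nu'$ with $\ex_S[\nu'\z]=-\delta\ex_S[\z\ind_B]$. Let $\nu=(\nu'+\delta\ind_B)/2$, except that $\nu=0$ on truncated examples. Then $\ex_S[\nu\z]=0$ and $\ex_S[\nu\z\z^\top]\succeq(c\delta\sigma/2)I$.

To bound the total weight, note that $\inn{\w,\z}=1$ on every untruncated example outside $B$ that $\w$ classifies correctly. The other untruncated examples have mass $O(\sigma)$ and satisfy $\inn{\w,\z}\ge-1$. Since $\ex_S[\nu\inn{\w,\z}]=0$, we get $\ex_S\nu=O(\sigma)$. So the balance test passes if $C_1$ is large.

In case (a), the moment test passes by Hoeffding's inequality. In case (b), reweight the marginal by $\min(1,1/|s|)^4$. The total weight is $\Theta(\sigma)$. Under the normalized reweighting, $\inn{\vv_0,\x}$ has density at most $Ce^{-u^2/\lambda}$ at $u$, for every unit $\vv_0\perp\w$. So $\x^\perp$, multiplied by a random sign, is centered and $O(1)$-subgaussian. By \cite[Theorem 1.6]{DHPT25}, for any such random vector $\mathbf p$ the polynomial $C\norm\vv^4-\ex\inn{\vv,\mathbf p}^4$ is a sum of squares. Hence so is $C\sigma\norm\vv^4-\ex\inn{\vv,\z^\perp}^4$, and truncation only adds squares to it. Finally, the empirical fourth-moment tensor differs from its expectation by a tensor $H$ with $\norm H\le\sigma$, and $\sigma\norm\vv^4-\inn{H,\vv^{\otimes4}}$ is a sum of squares. So the moment test passes if $C_2$ is large.
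\end{proof}

\appendix

\section{Proofs for Section \ref{sec:tensors}}\label{app:tensors}

Throughout, $\Phi$ is far. We work over $\Cx$ and keep the names $\Quad$, $V_L$ and $\Pi_L$ for the complexifications. These spaces are closed under conjugation. Inner products are conjugate-linear in the first argument. For an operator $P$ on $\Cx^n$, we write $P_j$ for its action on the $j$th tensor factor.

\subsection{Tensors of order two}

\begin{lemma}\label{lem:two}
There is a constant $c_1\in(0,1]$ such that, for every unit $\phi\in\Cx^n$, some $M\in\Quad$ satisfies $\norm M_\op\le1$ and $|\phi^\top M\phi|\ge c_1$.
\end{lemma}

\begin{proof}
Let $\mu=\frac1n\sum_i\phi_i^2$ and $D=\sum_i|\phi_i^2-\mu|$. Choose unit complex numbers $\omega_i$ with $\omega_i(\phi_i^2-\mu)=|\phi_i^2-\mu|$, and let $\omega_0$ be their average. The diagonal matrix $M$ with entries $(\omega_i-\omega_0)/2$ has trace zero and operator norm at most $1$. It satisfies $\phi^\top M\phi=D/2$.

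We now find a second matrix that works when $D$ is small. Multiply $\phi$ by a phase so that $\mu\ge0$. Then $1-D\le n\mu\le1$, and so $\sum_i|\phi_i^2-1/n|\le2D$. Let $s_i$ be the element of $\{\pm n^{-1/2}\}$ nearer to $\phi_i$. Then
\[
|\phi_i-s_i|^2\le|\phi_i-s_i|\,|\phi_i+s_i|=|\phi_i^2-1/n|,
\]
so $\norm{\phi-\s}\le\sqrt{2D}$. The matrix $M'=\frac1{4\Delta}\sum_eM_e$ is symmetric with absolute row sums at most $1$, so $\norm{M'}_\op\le1$. Since $\Phi$ is far, $\s^\top M'\s\ge c_0/\Delta$. Hence $|\phi^\top M'\phi|\ge c_0/\Delta-2\sqrt{2D}$. The larger of this number and $D/2$ is bounded below by a positive constant.
\end{proof}

\subsection{Splitting off one factor}

The next lemma gains a factor of $b$ from the symmetry of the tensor. The effect is analogous to the depletion of a Bose condensate by pair interactions.

\begin{lemma}\label{lem:one}
Let $3\le b\le n$ and $c_2=c_1^2/36$. For all unit vectors $\chi\in V_b$ and $\phi\in\Cx^n$, the projection $P=\phi\phi^*$ satisfies $\norm{P_1\chi}^2\le1-c_2b/n$.
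\end{lemma}

\begin{proof}
Let $\eps=\norm{(I-P_1)\chi}^2=\norm{(I-P_2)\chi}^2$. We may assume that $\eps\le1/4$. Write $P_1P_2\chi=\phi\otimes\phi\otimes\chi'$. Then $\chi'$ is symmetric of order $b-2$, and $1/2\le1-2\eps\le\norm{\chi'}^2\le1$. The conjugate of the matrix from Lemma \ref{lem:two} is a matrix $M\in\Quad$ with $\norm M_\op\le1$ and $|\inn{M,\phi\otimes\phi}|\ge c_1$. Since $\chi\in V_b$,
\[
0=\inn{M\otimes\chi',\chi}=\inn{M\otimes\chi',P_1P_2\chi}+\inn{M\otimes\chi',P_1(I-P_2)\chi}+\inn{M\otimes\chi',(I-P_1)\chi}.
\]
The first term on the right has modulus at least $c_1/2$. The second has modulus at most $\norm{P_1M}\sqrt\eps\le\sqrt\eps$, because $P$ has rank one.

For the third term, write $M=\sum_i\mathbf e_i\otimes m_i$ and $(I-P_1)\chi=\sum_i\mathbf e_i\otimes\chi_i$. Each $\chi_i$ is symmetric of order $b-1$, and $\sum_i\norm{\chi_i}^2=\eps$. So the term equals $\sum_i\inn{\Sym(m_i\otimes\chi'),\chi_i}$, where $\Sym$ is the orthogonal projection onto symmetric tensors. Since $\chi'$ is already symmetric, $\Sym$ just averages over the $b-1$ possible positions of $m_i$. This gives
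\[
\norm{\Sym(m_i\otimes\chi')}^2=\frac{\norm{m_i}^2\norm{\chi'}^2+(b-2)\inn{\chi',(m_im_i^*)_1\chi'}}{b-1}.
\]
From $\norm M_\op\le1$ we get $\sum_im_im_i^*\preceq I$ and $\sum_i\norm{m_i}^2\le n$. The sum of the last display over $i$ is therefore at most $(n+b-2)/(b-1)\le3n/b$. By Cauchy--Schwarz, the third term has modulus at most $\sqrt{3\eps n/b}$.

Altogether, $c_1/2\le\sqrt\eps+\sqrt{3\eps n/b}\le3\sqrt{\eps n/b}$, which gives $\eps\ge c_2b/n$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:flat}}

Let $F(a,b)$ be the maximum of $\norm{\Pi_{a+b}(\phi\otimes\chi)}^2$ over unit vectors $\phi\in(\Cx^n)^{\otimes a}$ and $\chi\in(\Cx^n)^{\otimes b}$. Every $T\in V_{a+b}$ satisfies $\norm T_\op^2\le F(a,b)\norm T^2$, and $F(0,b)\le1$. We claim that, for $a\ge1$ and $3\le b\le n$,
\begin{equation}\label{eq:step}
F(a,b)\le\Big(1-\frac{c_2b}{2n}\Big)F(a-1,b-1).
\end{equation}
Applying this $a$ times, with the second argument always at least $b/2\ge3$, proves the proposition with $c_3=c_2/4$.

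To prove \eqref{eq:step}, note that by \eqref{eq:basic} we may assume $\chi\in V_b$. Let $\Sigma$ be the projection that symmetrizes the first factor of $\phi$ with the first factor of $\chi$. As in \cite{HM13}, we use the identity
\[
\Sigma=\binom{n+1}2\ \ex_u\big[uu^*\otimes uu^*\big],
\]
where $u$ is a uniformly random unit vector in $\Cx^n$. Every tensor in $V_{a+b}$ is fixed by $\Sigma$, and also by $\Pi_{a+b-2}$ acting on the remaining factors. Hence $\Pi_{a+b}\preceq\Sigma\otimes\Pi_{a+b-2}$. Let $\phi_u$ and $\chi_u$ be the results of applying $u^*$ to the first factors of $\phi$ and $\chi$. Then
\begin{align*}
\norm{\Pi_{a+b}(\phi\otimes\chi)}^2
&\le\binom{n+1}2\ex_u\norm{\Pi_{a+b-2}(\phi_u\otimes\chi_u)}^2\\
&\le F(a-1,b-1)\binom{n+1}2\ex_u\big[\norm{\phi_u}^2\norm{\chi_u}^2\big]\\
&=F(a-1,b-1)\,\norm{\Sigma(\phi\otimes\chi)}^2 .
\end{align*}
Let $A_\phi$ and $A_\chi$ be the positive semidefinite matrices of trace $1$ defined by $u^*A_\phi u=\norm{\phi_u}^2$ and $u^*A_\chi u=\norm{\chi_u}^2$. Since $\Sigma$ is the average of the identity and the swap,
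\[
\norm{\Sigma(\phi\otimes\chi)}^2=\frac{1+\tr(A_\phi A_\chi)}2\le\frac{1+\norm{A_\chi}_\op}2 .
\]
Lemma \ref{lem:one} says that $\norm{A_\chi}_\op\le1-c_2b/n$. This proves \eqref{eq:step}. \qed

\end{document}
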